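# Sharp Order Barriers for Newton-Type Methods with a Given Number of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sixth-order method of Wang and Li solves five linear systems with one LU decomposition. We ask whether fewer systems would suffice. We consider deterministic methods without memory for $m$ equations that use $k$ decompositions, $s$ linear systems and $t$ vector evaluations, such as function values and Jacobian–vector products. The data may be processed by arbitrary rules, but matrices are accessible only through these operations, and transposed operations are excluded. For $k=1$, we prove that the maximal order equals $\min(s,t)+1$ if and only if $m\ge t$. In particular, the method of Wang and Li has maximal order for its resources exactly when $m\ge5$. For any $k$ and $m\ge s+t$, the order is at most the largest product $(s_1+1)\cdots(s_k+1)$ with $s_1+\dots+s_k=s$, hence at most $2^s$. The product bound is attained when $t\ge s$. We deduce that Shamanskii's family has the best computational efficiency index among Jacobian-based methods with one decomposition and $t\le m$.

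**Keywords:** nonlinear systems; maximal order; LU decomposition; Shamanskii's method; computational efficiency

**MSC:** 65H10; 65Y20

## 1. Introduction

Let $\alpha$ be a simple zero of a smooth map $F:\mathbb R^m\to\mathbb R^m$, let $x$ be an approximation to it, and put $A=F'(x)$. Newton's method (NM),

$$x^+=x-A^{-1}F(x),\tag{1}$$

obtains order two from one LU decomposition and one linear system. Wang and Li [1] keep the single decomposition and reach order six with the method M6:

$$\begin{cases}y=x-A^{-1}F(x),\\ z=y-(2I-A^{-1}F'(y))A^{-1}F(y),\\ x^+=z-(2I-A^{-1}F'(y))A^{-1}F(z).\end{cases}\tag{2}$$

Their implementation solves five systems and uses three values of $F$ and two products with $F'(y)$. The first two lines of (2) form the fourth-order method CM4 of Cordero et al. [2], which solves three systems. The older method of Traub [3] and Shamanskii [4], denoted here by SH$_n$, is

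$$y_0=x,\qquad y_j=y_{j-1}-A^{-1}F(y_{j-1})\quad(1\le j\le n),\qquad x^+=y_n.\tag{3}$$

Each step multiplies the error by $O(|x-\alpha|)$, so SH$_n$ has order $n+1$. Its efficiency is discussed in [5,6].

In all these methods the order exceeds the number of linear systems by exactly one. The known order barriers do not explain this, because they count only evaluations. Colbrook [8] proved the Kung–Traub conjecture [7] that $n$ scalar evaluations give order at most $2^{n-1}$. Castro Marín [9] proved the corresponding bound for systems, together with a refinement that gives the bound 12 for the data of M6. Those results allow unlimited linear algebra. Lower bounds for matrix–vector products [11,12] and for higher-order fixed-point methods [13] concern global error reduction rather than local order.

In this paper we determine how much order a given number of linear systems can produce. We allow arbitrary rules, including weights built from inner products, componentwise operations and quasi-Newton updates. With one decomposition and at most $m$ evaluations, each unit of order beyond the first costs both a linear system and an evaluation. The restriction to at most $m$ evaluations is sharp. For $m\ge s+t$ we also obtain a bound of Kung–Traub type, $2^s$, in which linear systems take the place of evaluations.

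The proofs use perturbations that the method cannot detect, as in Woźniakowski's theory of the order of information [10] and the resisting oracles of [11]. The passage from such perturbations to one fixed entire function follows the pattern of [9]. The additional ingredients are a lemma limiting how well a factored matrix can approximate the Jacobian at the zero, and a volume argument that gives the exact dimension threshold.

Section 2 defines the class of methods and proves the barriers. Section 3 applies them to the efficiency comparison of [1]. Section 4 gives an example in closed form, and Section 5 concludes.

## 2. The Class of Methods and Analysis of Convergence

### 2.1. The methods

A *point functional* $\ell$ is a finite linear combination of values and partial derivatives, of any orders, at points called its *nodes*. It acts componentwise, so $\ell(F)\in\mathbb R^m$. Examples are $F(y)$, $F'(y)v$ and $F''(y)(v,w)$.

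**Definition 1.** A *$(k,s,t)$-method* receives $x$, makes a sequence of requests, and returns $x^+$. It may make at most $k$ requests (LU), $s$ requests (S) and $t$ requests (E), in any order.

- **(LU)** Choose point functionals $\ell_1,\dots,\ell_m$ and a matrix $C$. The matrix $M=C+[\ell_1(F),\dots,\ell_m(F)]$ is factored and stored. Nothing is returned.
- **(S)** Choose a stored matrix $M$ and a vector $w$, and receive $M^{-1}w$. If $M$ is singular, the iteration breaks down.
- **(E)** Choose a point functional $\ell$ and receive $\ell(F)$.

Every choice, including the output, is an arbitrary function of $x$ and the earlier answers.

The matrices in (LU) include linear combinations of Jacobians, divided differences, Halley's matrix, and their shifts and known low-rank updates. Reading a column of a Jacobian counts as one evaluation. M6 is a $(1,5,5)$-method, and SH$_n$ is a $(1,n,n)$-method.

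**Definition 2.** A method has *order $\rho$ in dimension $m$* if, for every real entire $F$ and every simple zero $\alpha$, there is a constant $c$ with the following property. For all $x\ne\alpha$ near $\alpha$, the iteration does not break down and $|x^+-\alpha|\le c|x-\alpha|^\rho$.

Testing only entire maps strengthens the upper bounds. The methods that we construct work for all $C^3$ maps.

### 2.2. Construction of unfavourable systems

We write $|\cdot|$ for the Euclidean and Frobenius norms. Let $0<\varepsilon\le1$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $\varepsilon$ and of the parameter $\theta$ below.

Let $Q$ be the space of real polynomials of degree at most two on $\mathbb R^m$. For $\varphi\in Q$ and $0\le\theta\le1$, put

$$\|\varphi\|_\theta^2=\frac{\varphi(0)^2}{\varepsilon^2}+|\nabla\varphi(0)|^2+\theta^2|\nabla^2\varphi|^2,\qquad J_y(\varphi)=\frac{|\varphi(y)|}{\varepsilon}+|\nabla\varphi(y)|.$$

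We write $\|\cdot\|=\|\cdot\|_1$, and "unit" refers to this norm. For $|y|\le\varepsilon\le\theta\le1$, Taylor's formula gives

$$|\nabla\varphi(y)|\le2\|\varphi\|_\theta,\qquad \|\varphi\|_\theta\asymp J_y(\varphi)+\theta|\nabla^2\varphi|.\tag{4}$$

Since $\varphi(y+v)-\varphi(y-v)=2\nabla\varphi(y)\cdot v$, we also have, for $0<r\le\varepsilon$,

$$\max_{|\beta-y|\le r}|\varphi(\beta)|\ge\tfrac12\big(|\varphi(y)|+r|\nabla\varphi(y)|\big)\ge\tfrac12\,rJ_y(\varphi).\tag{5}$$

The next lemma will be applied to the perturbations that leave a factored matrix unchanged.

**Lemma 1.** *There is $c_0=c_0(m)\in(0,1]$ with the following property. Let $U\subset Q$ be a subspace of codimension at most $m$, let $|a|\le\varepsilon$, and let $0<r\le\varepsilon$. Then there are a point $\beta$ with $|\beta-a|\le r$ and a subspace $U_0\subset U$ of dimension $m+1$ such that*

$$|\varphi(y)|+r|\nabla\varphi(y)|\ge c_0r^2\|\varphi\|\qquad(\varphi\in U_0,\ |y-\beta|\le c_0r).\tag{6}$$

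**Proof.** Put $\psi(\xi)=\varphi(a+r\xi)$ and $\|\psi\|_*=|\psi(0)|+|\nabla\psi(0)|+|\nabla^2\psi|$. By (4), $\|\psi\|_*\gtrsim r^2\|\varphi\|$ with an absolute constant. After shrinking $U$, it therefore suffices to prove the following statement with a constant $c=c(m)>0$. Every $U$ of codimension $m$ has an $(m+1)$-dimensional subspace $U_0$ and a point $|\beta|\le1$ with

$$|\psi(\xi)|+|\nabla\psi(\xi)|\ge c\|\psi\|_*\qquad(\psi\in U_0,\ |\xi-\beta|\le c).$$

Let $H\subset Q^*$ be the annihilator of $U$, so $\dim H=m$. Let $T_\beta\subset Q^*$ be spanned by the value and the first derivatives at $\beta$. To a nonzero $\ell\in Q^*$ associate the quadratic form

$$(u_0,u)\mapsto\ell\big((u_0+u\cdot\xi)^2\big)$$

on $\mathbb R^{m+1}$. This form is nonzero, because squares of affine functions span $Q$. If $\ell\in T_\beta$, it vanishes on the hyperplane $u_0+u\cdot\beta=0$. A nonzero quadratic form vanishes on at most two hyperplanes. Hence $\ell\in T_\beta$ for at most two points $\beta$.

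Consider the semialgebraic set of pairs $(\ell,\beta)$ with $\ell$ on a Euclidean sphere in $H$ and $\ell\in T_\beta$. Its projection to the sphere has finite fibres, so it has dimension at most $m-1$. Its projection to $\mathbb R^m$ therefore has empty interior. Choose $|\beta|\le1$ with $H\cap T_\beta=\{0\}$.

The map $\psi\mapsto(\psi(\beta),\nabla\psi(\beta))$ then sends $U$ onto $\mathbb R^{m+1}$. Choose $U_0$ on which it is bijective. This gives the required inequality with a constant depending on $U$. For every subspace $U'$ near $U$, the orthogonal projection of $U_0$ to $U'$ works with half that constant. Compactness of the Grassmannian gives a uniform constant. $\square$

Now fix a method, a real entire map $F_0$ with $F_0(0)=0$, a real polynomial $P$ with $P(0)\ne0$, and $\eta>0$. For small $\varepsilon$, start the method at $x=(\varepsilon,0,\dots,0)$. We modify the map during the iteration while preserving a growing list of *recorded* functionals.

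After request $i$ we have a map $F_i$, a zero $\alpha_i$ of $F_i$, and

$$K_i=\{\varphi\in Q:\ell(P\varphi)=0\text{ for all recorded }\ell\},\qquad d_i=\max_{\varphi\in K_i,\ \|\varphi\|\le1}|\varphi(\alpha_i)|.$$

Initially $\alpha_0=0$, $K_0=Q$ and $d_0=\varepsilon$. The number $d_i$ measures how far the zero can still be moved unnoticed.

*Moving the zero.* Fix $0<\lambda\le1/4$ and put $r_i=\lambda(c_0/4)^{i-1}d_{i-1}$. The number of requests is bounded, so $r_i\asymp d_{i-1}$. Let $\chi\in K_{i-1}$ be a unit polynomial attaining $d_{i-1}$. For any $\alpha_i$ with $|\alpha_i-\alpha_{i-1}|\le r_i$, (4) gives $|\chi(\alpha_i)|\ge d_{i-1}/2$. The map

$$F_i=F_{i-1}-\frac{F_{i-1}(\alpha_i)}{P(\alpha_i)\chi(\alpha_i)}\,P\chi\tag{7}$$

vanishes at $\alpha_i$ and agrees with $F_{i-1}$ on all functionals recorded so far.

Also $d_i\le d_{i-1}+2r_i\le2d_{i-1}$. By induction,

$$r_{i+1}\le\tfrac12c_0r_i,\qquad|\alpha_i|\le\varepsilon/2,\qquad|\alpha_j-\alpha_i|\le c_0r_i\quad(j\ge i).\tag{8}$$

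Let $L$ be a common Lipschitz constant on the unit ball for all maps $F_0+P\Psi$, where $\Psi\in Q^m$ has coefficients of size at most $\eta$. For small $\varepsilon$, the vector multiplying $P\chi$ in (7) has length at most $4L\lambda(c_0/4)^{i-1}/|P(0)|$. We can thus choose $\lambda$, independently of $\varepsilon$, so that every $F_i$ has this form.

*Answering request $i$.* We first choose $\alpha_i$ as follows, and then answer according to $F_i$.

- **(LU)** Apply Lemma 1 with $a=\alpha_{i-1}$, $r=r_i$ and $U=\{\varphi:\ell_j(P\varphi)=0,\ 1\le j\le m\}$. Take $\alpha_i=\beta$ and attach $U_0$ to the matrix. Record nothing.
- **(E)** Record $\ell$, which determines $K_i$. Choose a unit $\varphi_i\in K_i$ maximizing $J_{\alpha_{i-1}}$. Let $\alpha_i$ maximize $|\varphi_i|$ on the ball of radius $r_i$ about $\alpha_{i-1}$.
- **(S)** Choose a unit $\varphi_i\in K_{i-1}\cap U_0$, where $U_0$ is attached to the requested matrix. Choose $\alpha_i$ as in (E). Form $M$ from $F_i$, answer $v=M^{-1}w$, and record $\sum_jv_j\ell_j$. If $M$ is singular, record this functional for a nonzero $v\in\ker M$ and stop.

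In case (S), later moves may change $M$, but they preserve $Mv$. Moreover $\varphi_i\in K_i$, because $\varphi_i\in U$.

For requests (E) and (S), write $J_i=J_{\alpha_{i-1}}(\varphi_i)$. From (5), (6) and (8) we obtain

$$\begin{aligned}&d_i\ge d_{i-1}/2&&\text{for (LU)},\\ &d_i\ge|\varphi_i(\alpha_i)|\gtrsim J_i\,d_{i-1}&&\text{for (E) and (S)},\\ &d_i\gtrsim r_\nu\,d_{i-1}&&\text{for (S) with the matrix of request }\nu.\end{aligned}\tag{9}$$

The last line holds because $r_i\le r_\nu$, so that

$$|\varphi_i(\alpha_{i-1})|+r_i|\nabla\varphi_i(\alpha_{i-1})|\ge(r_i/r_\nu)\,c_0r_\nu^2.$$

The affine polynomials form a space of dimension $m+1$. Hence, by (4),

$$J_i\gtrsim1\quad\text{for a request (E) with }\operatorname{codim}K_i\le m.\tag{10}$$

Let $N$ denote the last request.

**Lemma 2.** *Suppose that, for every choice of origin, $F_0$, $P$ and $\eta$, the construction can be carried out for all small $\varepsilon$ and gives $d_N\gtrsim\varepsilon^p$. Then the method has no order greater than $p$. A single entire map excludes all greater orders.*

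**Proof.** After request $N$, make one more move, of radius $r_{N+1}\gtrsim\varepsilon^p$. Choose the new zero outside the nodes of the recorded functionals and, if there is an output, at distance at least $r_{N+1}/2$ from it. Call this whole procedure a stage.

Start with any real entire map $G_0$ having a simple zero $a_0$. At stage $n$, use $F_0=G_{n-1}$ with origin $a_{n-1}$. Take $P(\xi)=\prod_y|\xi-y|^{2R}$, where $y$ runs over the nodes recorded in earlier stages and $2R$ exceeds all recorded derivative orders. Then $P(a_{n-1})\ne0$, and the stage preserves all earlier recorded functionals.

The stage produces a starting point $x_n$, a map $G_n$ and a zero $a_n$. Since $P(a_n)\ne0$, this zero is not an earlier node either. The stage ends with a breakdown or with an output satisfying $|x_n^+-a_n|\ge c_n\varepsilon_n^p$, where $c_n>0$ does not depend on $\varepsilon_n$.

Given $\delta>0$, first choose $\eta$ so that $|G_n-G_{n-1}|\le\delta2^{-n}$ on the complex ball of radius $n$ about $a_0$. Then choose $\varepsilon_n\le\delta$ so small that

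$$\varepsilon_n^{1/n}\le c_n\qquad\text{and, for }n\ge2,\qquad\varepsilon_n\le\tfrac14\min(\varepsilon_{n-1},c_{n-1}\varepsilon_{n-1}^p).$$

The maps $G_n$ converge, with all derivatives, to a real entire map $F$. The points $a_n$ converge to a zero $\alpha$ of $F$, which is simple if $\delta$ is small. Furthermore,

$$|\alpha-a_n|\le\tfrac16\min(\varepsilon_n,c_n\varepsilon_n^p),\qquad \varepsilon_n/3\le|x_n-\alpha|\le2\varepsilon_n.$$

Run the method on $F$ from $x_n$. All functionals recorded at stage $n$ have been preserved. By induction on the requests, the iteration either breaks down or receives exactly the answers of that stage. A recorded breakdown persists, because its kernel vector is preserved. If there is no breakdown, then

$$|x_n^+-\alpha|\ge\tfrac12\varepsilon_n^{p+1/n}.$$

This excludes every $\rho>p$. $\square$

### 2.3. The maximal order

Define

$$\Pi(s,k)=\max\Big\{\prod_{l=1}^k(s_l+1):\ s_l\in\{0,1,2,\dots\},\ \sum_ls_l=s\Big\}.$$

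The maximum is reached when the $s_l$ differ by at most one, and $\Pi(s,k)\le2^s$.

**Theorem 1.** *If $m\ge s+t$, every $(k,s,t)$-method has order at most $\Pi(s,k)$. This order is attained if $t\ge s$.*

**Proof.** At most $s+t\le m$ functionals are recorded. Thus $K_{i-1}\cap U_0\ne\{0\}$ at every request (S), and (10) applies at every request (E). By (9), all $d_i$ are positive, so the construction can be carried out. Requests (E) and (LU) give $d_i\gtrsim d_{i-1}$.

Suppose that the $l$th decomposition is request $\nu$, and that $s_l$ systems are solved before the next decomposition or the end of the iteration. Each uses a matrix from a request $\nu'\le\nu$, and $r_{\nu'}\ge r_\nu\asymp d_{\nu-1}$. By (9), this part of the iteration ends with

$$d_i\gtrsim d_{\nu-1}^{\,s_l+1}.$$

Since $d_0=\varepsilon$, we get $d_N\gtrsim\varepsilon^{\Pi(s,k)}$. Lemma 2 gives the upper bound.

The composition of SH$_{s_1},\dots,$ SH$_{s_k}$, omitting factors with $s_l=0$, uses $s$ systems and $s$ evaluations and has order $\prod_l(s_l+1)$. $\square$

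**Remark 1.** The same proof applies if a request (S) solves several systems with one matrix simultaneously, since $\varphi_i\in U$ survives all the resulting functionals. Then $s$ counts rounds of solves, and $m$ must be at least $t$ plus the total number of right-hand sides. Under this condition, order six with one decomposition needs five consecutive rounds.

For one decomposition we can account for both resources and find the exact range of dimensions.

**Theorem 2.** *Let $s,t\ge1$.*

1. *If $m\ge t$, the maximal order of a $(1,s,t)$-method is $\min(s,t)+1$. The bound $t+1$ holds even if the whole factored matrix is given to the method.*
2. *If $m<t$, some $(1,s,t)$-method has order at least $\min(s,t)+3/2$.*

**Proof.** Let $m\ge t$ in Steps 1–3. The order in part 1 is attained by SH$_{\min(s,t)}$.

*Step 1: a common estimate.* Before the decomposition, (10) applies to every request. So if the decomposition is request $\nu$, then $r_\nu\asymp\varepsilon$.

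The functionals recorded by solves vanish on $PU_0$. The evaluations impose at most $t\le m$ conditions on $U_0$, which has dimension $m+1$. Hence $K_i\cap U_0\ne\{0\}$ throughout. By (6) and (8), every unit $\varphi\in U_0$ satisfies $\varepsilon J_{\alpha_{i-1}}(\varphi)\ge c_0r_\nu^2$ for $i>\nu$. The construction can therefore be carried out, and

$$J_i\gtrsim\varepsilon\quad\text{at every request (E) or (S)}.\tag{11}$$

*Step 2: the bound $t+1$.* Give the method the matrix immediately after the decomposition, so that it needs no requests (S). Treat this disclosure as one request (E) that records $\ell_1,\dots,\ell_m$. These functionals vanish on $PU_0$, so (11) still holds.

There are now at most $t+1$ requests (E), and (10) applies to the first. By (9) and (11), $d_N\gtrsim\varepsilon^{t+1}$. Lemma 2 gives the bound.

*Step 3: the bound $s+1$.* Return to the original construction. Up to $s+t$ functionals are recorded, so (10) may fail, and evaluations may reduce $d_i$. We control this by comparing volumes in two norms. After the iteration has ended, put

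$$g=\max_{\varphi\in K_N,\ \|\varphi\|\le1}\|\varphi\|_0,\qquad\theta=\max(g,\varepsilon)\le1,\qquad D_i=\max_{\varphi\in K_i,\ \|\varphi\|_\theta\le1}|\varphi(\alpha_i)|.$$

At a request (E), we have $K_N\subset K_i$ and $\|\cdot\|_0\le\|\cdot\|_\varepsilon$. The maximality of $J_i$ and (4) give $g\lesssim J_i+\varepsilon$. Together with (11), this shows that $J_i\gtrsim\theta$.

At every request (E) or (S), (4) and (9) give

$$D_i\ge\frac{|\varphi_i(\alpha_i)|}{\|\varphi_i\|_\theta}\gtrsim\frac{J_i}{J_i+\theta}\,d_{i-1}.$$

At the decomposition, $D_i\ge d_i\ge d_{i-1}/2$. Consequently,

$$D_i\gtrsim d_{i-1}\quad\text{for (E) and (LU)},\qquad D_i\gtrsim\frac\varepsilon\theta\,d_{i-1}\quad\text{for (S)}.\tag{12}$$

Let $\Delta_i$ be the volume, in the Euclidean norm $\|\cdot\|_\theta$, of the parallelepiped spanned by a $\|\cdot\|$-orthonormal basis of $K_i$. We claim that

$$\Delta_{i-1}D_{i-1}\le2\Delta_i(D_i+d_{i-1}).\tag{13}$$

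If $K_i=K_{i-1}$, this follows from $D_{i-1}\le D_i+2r_i$, a consequence of (4).

Otherwise $K_i$ is a hyperplane in $K_{i-1}$. Let $\zeta$ be its unit normal, and let $1/a$ be the $\|\cdot\|_\theta$-distance from $\zeta$ to $K_i$. Then $a\ge1$ and $\Delta_i=a\Delta_{i-1}$. Write any $\varphi\in K_{i-1}$ with $\|\varphi\|_\theta\le1$ as $\varphi=\psi+b\zeta$, where $\psi\in K_i$. We have $|b|\le a$ and $\|\psi\|_\theta\le1+a\le2a$. Using (4) and $4r_i\le d_{i-1}$, we get

$$|\varphi(\alpha_{i-1})|\le2a(D_i+2r_i)+a\,d_{i-1}\le2a(D_i+d_{i-1}).$$

This proves (13).

Put $n=m(m+1)/2$. Then $\dim Q=n+m+1$, $\Delta_0=\theta^n$ and $D_0=\varepsilon$. Combining (12) and (13) over all requests yields

$$\Delta_ND_N\gtrsim\theta^n\varepsilon\,(\varepsilon/\theta)^s.\tag{14}$$

On $K_N$, the definition of $\theta$ gives $\theta\|\varphi\|\le\|\varphi\|_\theta\le\sqrt2\,\theta\|\varphi\|$. Since $\dim K_N\ge n+m+1-s-t$, it follows that

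$$\Delta_N\lesssim\theta^{\,n+m+1-s-t},\qquad D_N\le d_N/\theta.\tag{15}$$

From (14), (15) and $t\le m$ we conclude that

$$d_N\gtrsim\varepsilon^{s+1}\theta^{\,t-m}\ge\varepsilon^{s+1}.$$

Lemma 2 completes the proof of part 1.

*Step 4: the case $m<t$, $s<t$.* Factor $A=F'(x)$ and put $s'=\min(s,m)$. Solve $Av_j=e_j$ for the first $s'$ coordinate vectors. Complete the $v_j$ to a basis and evaluate $A$ on the other $m-s'$ basis vectors. The answers determine $A^{-1}$, so the method can run (3) with its remaining evaluations and no further requests (S). The order is $t-m+s'+1\ge s+2$.

*Step 5: the case $m<t\le s$.* We combine Wolfe's secant matrix [14] with the derivative estimate underlying Ostrowski's method [15]. Obtain $A^{-1}$ from $m$ solves. Put $h=|A^{-1}F(x)|$, which is comparable to $|x-\alpha|$. Choose an orthonormal basis $u_0,\dots,u_{m-1}$ with $u_0=A^{-1}F(x)/h$, and put $u_m=0$. With $\kappa=1-1/(2t)$, define

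$$y_0=x,\qquad y_j=y_{j-1}-A^{-1}F(y_{j-1})+h^{1+j\kappa}u_j\quad(1\le j\le m).$$

A step of (3) multiplies the error by $O(h)$, and $\kappa<1$. By induction,

$$y_j-\alpha=h^{1+j\kappa}(u_j+o(1)).$$

Thus $w_j=y_j-y_{j+1}=h^{1+j\kappa}(u_j+o(1))$ for $0\le j<m$. After normalization, these vectors form a nearly orthonormal basis. Define the matrix $B$ by

$$Bw_0=2\big(F(y_0)-F(y_1)\big)-Aw_0,\qquad Bw_j=F(y_j)-F(y_{j+1})\quad(1\le j<m).$$

The trapezoidal rule gives $Bw_0=F'(y_1)w_0+O(h^3)$. The points $y_1,\dots,y_m$ lie within $O(h^{1+\kappa})$ of $\alpha$. Hence $B=F'(\alpha)+O(h^{1+\kappa})$.

The matrix $B$ is determined by the answers. Starting from $y_m$, take $t-m$ steps $y\leftarrow y-B^{-1}F(y)$. In total, $t$ values of $F$ are used. The order is at least

$$1+m\kappa+(t-m)(1+\kappa)=2t-m+\tfrac12\ge t+\tfrac32.\qquad\square$$

For general systems with one fully available Jacobian and $t\le m$ function values, Step 2 replaces the bound $2^t$ of [9] by the exact value $t+1$.

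## 3. Computational Efficiency

Table 1 applies Theorems 1 and 2 to the six methods compared in [1], with the abbreviations and orders given there.

**Table 1.** Orders of the methods and maximal orders for the same resources.

| Method | $k$ | $s$ | $t$ | Order | Maximal order | Valid for |
|---|---|---|---|---|---|---|
| NM | 1 | 1 | 1 | 2 | 2 | $m\ge1$ |
| CM4 | 1 | 3 | 3 | 4 | 4 | $m\ge3$ |
| M6 | 1 | 5 | 5 | 6 | 6 | $m\ge5$ |
| SNAM | 2 | 3 | 3 | 6 | 6 | $m\ge6$ |
| CTVM | 2 | 3 | 3 | 6 | 6 | $m\ge6$ |
| CHM | 2 | 4 | 4 | 6 | 9 | $m\ge8$ |

Five of the six methods reach the barrier. For $m\ge5$, neither a $(1,4,5)$-method nor a $(1,5,4)$-method can have order six, so neither resource of M6 can be reduced on its own. For $m\le4$, the same resources give a higher order.

The computational efficiency index is $CEI=\rho^{1/C}$, where $C$ is the cost of an iteration in multiplications. In the accounting of [1], a scalar evaluation costs $\mu$, a decomposition costs $(m^3-m)/3$, and a solve or a matrix–vector product costs $m^2$. Thus

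$$C(\mathrm{SH}_n)=m(m+n)\mu+(m^3-m)/3+nm^2.\tag{16}$$

**Theorem 3.** *Consider a method of Definition 1 that computes $a$ values of $F$ and $b\ge1$ Jacobians, factors one linear combination of these Jacobians, solves $s$ systems, and forms $u$ products of such combinations with vectors. If $a+u\le m$, then for every $\mu>0$,*

$$CEI\le\max_{1\le n\le m}CEI(\mathrm{SH}_n).$$

**Proof.** The cost satisfies

$$C\ge(am+bm^2)\mu+(m^3-m)/3+sm^2.$$

If $b\ge2$, put $n=\min(s,a+u)\le m$. Theorem 2 gives $\rho\le n+1$. Since $bm^2\ge m(m+n)$ and $s\ge n$, we have $C\ge C(\mathrm{SH}_n)$.

If $b=1$, put $n=\min(s,a)$. Theorem 2 gives $\rho\le s+1$. The method can also be simulated by one that receives the single Jacobian in full and makes only $a$ evaluations. Hence $\rho\le a+1$. Again $\rho\le n+1$ and $C\ge C(\mathrm{SH}_n)$.

If $n=0$, Steps 2 and 3 still apply and give $\rho\le1$, so the assertion is immediate. $\square$

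In particular, M6 and SH$_5$ have the same order, while the cost of M6 in [1] gives

$$C(\mathrm{M6})-C(\mathrm{SH}_5)=m(m-2)\mu+2m^2+2m>0\qquad(m\ge2).$$

For $m=11$ and $\mu=2$, the two costs are 1859 and 1397. Calabrò and Polsinelli [6] recommended Shamanskii's method as the standard of comparison for new methods. Theorem 3 shows that no method in the stated class can surpass that family in this index.

## 4. Numerical Examples

The system produced by Lemma 2 depends on the method. For methods built from linear combinations, one explicit system displays the barrier, however many evaluations are made. In dimension $s+1$, consider

$$F(x)=(x_0,\ x_1-x_0x_0,\ x_2-x_0x_1,\ \dots,\ x_s-x_0x_{s-1}),\tag{17}$$

with simple zero $\alpha=0$, and the starting point

$$x_j=(-1)^j\binom sj\varepsilon^{j+1},\qquad0\le j\le s.\tag{18}$$

**Proposition 1.** *Suppose that a method solves at most $s$ systems, all with $A=F'(x)$. Suppose that each right-hand side is a linear combination of vectors $F(x+v)$ and $F'(x+v)w$, with $v,w$ in the span of the earlier solutions, and that $x^+-x$ lies in the span of all the solutions. The scalar coefficients are arbitrary. Then, for (17) and (18), the last component of $x^+$ equals that of $x$. In particular, $|x^+-\alpha|\ge\varepsilon^{s+1}$.*

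**Proof.** Identify a vector $v$ with $\sum_jv_jT^j$ modulo $T^{s+1}$, and put $q=1-\varepsilon T$. Then

$$F(v)=(1-v_0T)v,\qquad x=\varepsilon q^s,\qquad Av=qv-v_0Tx.$$

The matrix $A$ is unit lower triangular. Define the nested spaces $V_0=\{0\}$ and $V_j=\{q^{s-j}\pi:\deg\pi<j\}$ for $1\le j\le s$.

Direct substitution gives $F(x)=A(\varepsilon q^{s-1})\in AV_1$. For $v=q^{s-j+1}\pi\in V_{j-1}$, we have $Tv=A(Tq^{s-j}\pi)$. Thus $TV_{j-1}\subset AV_j$. For $v,w\in V_{j-1}$, both

$$F(x+v)=F(x)+Av-v_0Tv\qquad\text{and}\qquad F'(x+v)w=Aw-v_0Tw-w_0Tv$$

therefore lie in $AV_j$. By induction, the $j$th solution lies in $V_j$. Hence $x^+-x\in V_s$, whose elements have degree less than $s$. $\square$

For $s=5$, the steps of M6 can be computed exactly. The Newton step gives $y=-\varepsilon^2Tq^4$. On vectors with $v_0=0$, both $F$ and $F'(y)$ act as the identity, and $A$ acts as multiplication by $q$. Each remaining step of (2) therefore multiplies its input by $(1-1/q)^2=\varepsilon^2T^2/q^2$.

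**Table 2.** One iteration of M6 for (17) and (18) with $s=5$.

| Point | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x$ | $\varepsilon$ | $-5\varepsilon^2$ | $10\varepsilon^3$ | $-10\varepsilon^4$ | $5\varepsilon^5$ | $-\varepsilon^6$ |
| $y$ | 0 | $-\varepsilon^2$ | $4\varepsilon^3$ | $-6\varepsilon^4$ | $4\varepsilon^5$ | $-\varepsilon^6$ |
| $z$ | 0 | 0 | 0 | $-\varepsilon^4$ | $2\varepsilon^5$ | $-\varepsilon^6$ |
| $x^+$ | 0 | 0 | 0 | 0 | 0 | $-\varepsilon^6$ |

M6 removes the error in the first five components and leaves the sixth unchanged. Its error is exactly the smallest that Proposition 1 permits.

## 5. Conclusions

For the methods of Definition 1 with one decomposition and at most $m$ evaluations, order six requires five linear systems and five evaluations. M6 meets both bounds, and it has maximal order for its resources exactly when $m\ge5$. With several decompositions, $t\ge s$ and $m\ge s+t$, compositions of Shamanskii's method have maximal order.

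The results do not cover methods with memory, transposed operations, or unrestricted access to the entries of several Jacobians. We have not determined the exact maximal order when $t>m$. For $k\ge2$, the case $t<s$ and the best dimension threshold in Theorem 1 are also left open.
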